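\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\def\bX{\boldsymbol X}
\def\bZ{\boldsymbol Z}
\def\bth{\boldsymbol\theta}
\def\bms{{\bf \Sigma}}
\def\bS{{\bf S}}
\def\bI{{\bf I}}
\def\one{\mathbf 1}
\def\im{\mathrm i}
\def\var{{\rm Var}}
\def\cov{{\rm Cov}}
\def\tr{{\rm tr}}

\title{\bf A Short Proof of the Joint Null Limit for\\ Adaptive Sphericity Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhao, Yang, Feng and Wang that the corrected John's statistic and their max-type sphericity statistic have independent normal and Gumbel limits under the null hypothesis. We reveal the variables one at a time and follow a single bounded product. This yields the normal limit, the Gumbel limit and their independence together, and the interaction between the sum and the maximum is controlled by one application of H\"older's inequality. Apart from basic probability, the only result used is Cram\'er's one-dimensional moderate deviation theorem. The proof also replaces the assumption $p/n\to c\in(0,\infty)$ by $p\to\infty$ and $\log p=o(n^{1/3})$.
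\end{abstract}

\section{Introduction}

Whether a covariance matrix is a multiple of the identity is one of the oldest questions of multivariate analysis. The statistic of \cite{John1971} measures departure from this hypothesis by a sum of squares. When the dimension $p$ is proportional to the sample size $n$, its null limit was found by \cite{Ledoit2002} for normal data and by \cite{Wang2013} for independent components, and \cite{Li2016} treated much larger dimensions. Statistics built on the largest sample correlation are better suited to sparse alternatives. Their Gumbel limits go back to \cite{Jiang2004} and \cite{Cai2011}.

\cite{Zhao2024} introduced a max-type sphericity statistic and combined it with the corrected John's statistic. The main theorem behind this adaptive test is their Theorem 2.3, which gives the joint null limit of the two statistics and builds on the Gumbel limit in their Theorem 2.1. Their argument draws on the high-dimensional central limit theorem of \cite{CCKK2022}, a Gaussian extreme value lemma of \cite{Cai2014}, the random matrix analysis of \cite{Wang2013}, a joint Gaussian approximation for the sum and the maximum, and the Gaussian independence theorem of \cite{Feng2024}.

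Joint limits for closely related statistics were obtained by \cite{LiXue2015} and \cite{Heiny2023} for uncentered sample covariances, and by \cite{Feng2022} for correlations of Gaussian residuals. The method shared by this literature has recently been distilled by \cite{Shi2026}. One expands the event that the maximum is large by inclusion--exclusion and controls the intersections of $k$ exceedances for every $k$. For each intersection one removes the part of the sum that depends on it, and shows that the removed parts are negligible in aggregate. The central limit theorem for the sum is a separate input.

Our proof uses neither inclusion--exclusion nor a Gaussian approximation in growing dimension, and it takes neither marginal limit as an input. The only joint exceedance probability it needs involves two entries. An exact identity reduces John's statistic to a degenerate U-statistic in the $p$ columns of the data matrix. When a new column is revealed, this U-statistic moves by order $p^{-1/2}$, and a new exceedance appears with probability of order $p^{-1}$. The interaction of the two effects is therefore $o(p^{-1})$, which remains negligible after $p$ steps.

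The ingredients are classical. The hypotheses of our Lemma \ref{lem1} are essentially those of \cite{Hall1984} for normal limits of degenerate U-statistics and those of \cite{Silverman1978} for Poisson limits; see also \cite{Jammalamadaka1986}. The conditional variance calculation is Hall's. The transform we use is the hybrid characteristic--distribution function of \cite{Chow1979}, and multiplying conditional characteristic functions is a standard martingale device \citep{Brown1971}. \cite{Bourguin2014} established independence of normal and Poisson limits for U-statistics of a Poisson process by Malliavin--Stein methods. The use of moderate deviations for one and two entries follows \cite{Jiang2004} and \cite{Cai2011}. Our contribution is to combine these ideas into one short calculation that proves the whole theorem.

Section 2 defines the statistics and states the results, Section 3 concludes, and the appendix contains the complete proof.

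\section{Test Procedures}

Let $\bX_k=\bth+\bms^{1/2}\bZ_k$, $k=1,\dots,n$, where $\bZ_k=(z_{k1},\dots,z_{kp})^T$, and consider
\begin{align}\label{h0}
H_0:\bms=\sigma^2\bI_p\quad\text{for some }\sigma>0.
\end{align}
All limits are taken as $n\to\infty$ and $p=p_n\to\infty$. We work in the independent component model of \cite{Zhao2024}:
\begin{itemize}
\item[(C)] The $z_{ki}$ are i.i.d.\ copies of a variable $z$ with $Ez=0$, $Ez^2=1$, $Ez^4=3+\beta$ and $Ee^{tz}\le e^{Kt^2}$ for some $K>0$ and all real $t$. Moreover, $\kappa=\var(z^2)=\beta+2$ is positive.
\end{itemize}
The requirement $\kappa>0$ is implicit in their work, as we explain in Section \ref{smax}.

Let $\bS=(\hat\sigma_{ij})=n^{-1}\sum_k(\bX_k-\bar\bX)(\bX_k-\bar\bX)^T$, and put
\begin{gather*}
\hat\sigma_i^2=\hat\sigma_{ii},\qquad s=\frac{\tr(\bS)}p,\qquad
\hat\kappa_i=\frac1n\sum_{k=1}^n(X_{ki}-\bar X_i)^4-\hat\sigma_i^4,\\
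\hat\beta=\frac1{np}\sum_{i=1}^p\sum_{k=1}^n\frac{(X_{ki}-\bar X_i)^4}{\hat\sigma_i^4}-3.
\end{gather*}
John's statistic and its corrected version are
\begin{align*}
Q_J=\frac{np^2}{2}\,\tr\left\{\left(\frac{\bS}{\tr(\bS)}-\frac{\bI_p}{p}\right)^2\right\},\qquad
T_{NS}=\frac{(n-1)Q_J}{np}-\frac{p+\hat\beta+1}{2}.
\end{align*}

\subsection{Max-type test procedure}\label{smax}

With $N=p(p+1)/2$ and $L=2\log N-\log\log N$, the max-type statistic is
\begin{align*}
T_{NM}=\max\left\{\max_{1\le i\le p}\frac{n(\hat\sigma_i^2-s)^2}{\hat\kappa_i},\
\max_{1\le i<j\le p}\frac{n\hat\sigma_{ij}^2}{\hat\sigma_i^2\hat\sigma_j^2}\right\}-L.
\end{align*}

\begin{theorem}\label{th1}
Assume (\ref{h0}), (C) and $\log p=o(n^{1/3})$. Then, for every real $y$,
\begin{align*}
P(T_{NM}\le y)\to G(y)=\exp\left(-\pi^{-1/2}e^{-y/2}\right).
\end{align*}
\end{theorem}

This contains Theorem 2.1 of \cite{Zhao2024}, where $\log^5(p^2n)=o(n)$ is assumed. The proof shows that all denominators above are positive with probability tending to one.

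The condition $\kappa>0$ excludes only symmetric $\pm1$ entries, and these must be excluded. For such entries, with $\sigma=1$, we have $\hat\kappa_i=4\bar z_i^2(1-\bar z_i^2)$, where $\bar z_i=n^{-1}\sum_kz_{ki}$. For even $n$, the independent events $\{\bar z_i=0\}$ have probability of order $n^{-1/2}$. Hence, when $p/n\to c>0$, some $\hat\kappa_i$ vanishes and $T_{NM}$ is undefined with probability tending to one. The original proof also divides by $\kappa$.

\subsection{Adaptive test procedure}

The adaptive test combines the $p$-values $1-\Phi(T_{NS})$ and $1-G(T_{NM})$, where $\Phi$ is the standard normal distribution function. It rests on the following joint limit.

\begin{theorem}\label{th2}
Assume (\ref{h0}), (C) and $\log p=o(n^{1/3})$. Then, for all real $x$ and $y$,
\begin{align*}
P(T_{NS}\le x,\ T_{NM}\le y)\to\Phi(x)G(y).
\end{align*}
\end{theorem}

Theorem 2.3 of \cite{Zhao2024} is the case $p/n\to c\in(0,\infty)$. We prove Theorem \ref{th2} directly and obtain Theorem \ref{th1} as its second marginal.

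\section{Conclusion}

One column-by-column calculation gives the null limits of the covariance-based sum-type and max-type sphericity statistics together with their independence. It holds for every diverging dimension with $\log p=o(n^{1/3})$. The further results of \cite{Zhao2024}, on spatial-sign statistics and on alternatives, are not treated here. In those settings the columns are dependent, so Lemma \ref{lem1} does not apply directly.

\section{Appendix}

We use Cram\'er's theorem \citep[Section XVI.7]{Feller1971} in the following form. Let $\eta_1,\eta_2,\dots$ be i.i.d.\ with mean zero, variance one and $Ee^{\epsilon|\eta_1|}<\infty$ for some $\epsilon>0$. If $t\to\infty$ and $t=o(n^{1/6})$, then
\begin{align}\label{cramer}
P\left(|\eta_1+\dots+\eta_n|>t\sqrt n\right)\sim\sqrt{2/\pi}\;t^{-1}e^{-t^2/2}.
\end{align}

\subsection{A joint limit lemma}

\begin{lemma}\label{lem1}
For each $n$, let $\xi_1,\dots,\xi_p$ be i.i.d.\ random vectors. Let $h_{ij}=h(\xi_i,\xi_j)\in\mathbb R$ and $I_{ij}=I(\xi_i,\xi_j)\in\{0,1\}$, where $h$ and $I$ are symmetric. The functions and the law of $\xi_1$ may depend on $n$. Suppose that
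\begin{itemize}
\item[(i)] $E(h_{12}\mid\xi_1)=0$, $\ Eh_{12}^2\to2$, $\ Eh_{12}^4=O(1)$ and $E(h_{12}h_{23}h_{34}h_{41})\to0$;
\item[(ii)] $\binom p2EI_{12}\to\lambda<\infty$ and $p^3E(I_{12}I_{13})\to0$.
\end{itemize}
Put $V=p^{-1}\sum_{i<j}h_{ij}$ and $A=\{I_{ij}=0\text{ for all }i<j\}$. Then $P(\{V\le x\}\cap A)\to\Phi(x)e^{-\lambda}$ for every real $x$.
\end{lemma}

\noindent\textit{Proof.} Fix $u\in\mathbb R$ and set
\begin{align*}
D_j=\frac1p\sum_{i=1}^{j-1}h_{ij},\qquad W_j=\sum_{i=1}^{j-1}I_{ij},\qquad Y_j=e^{\im uD_j}\one\{W_j=0\}.
\end{align*}
Then $|Y_j|\le1$ and $Y_1\cdots Y_p=e^{\im uV}\one_A$. All estimates below are uniform in $j\le p$.

First we expand one factor. From
$Y_j=e^{\im uD_j}-\one\{W_j\ge1\}-(e^{\im uD_j}-1)\one\{W_j\ge1\}$ we get
\begin{align}\label{expand}
\left|Y_j-\left(1+\im uD_j-\tfrac12u^2D_j^2-W_j\right)\right|
\le|uD_j|^3+W_j(W_j-1)+|uD_j|\one\{W_j\ge1\}.
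\end{align}
Given $\xi_j$, the summands of $D_j$ are independent and centered, so $ED_j^4\le3p^{-2}Eh_{12}^4=O(p^{-2})$. Hence $E|D_j|^3=O(p^{-3/2})$. Next, $EW_j(W_j-1)\le p^2E(I_{12}I_{13})=o(p^{-1})$. The last term is the only one that couples the sum with the exceedances. Since $EW_j=O(p^{-1})$, H\"older's inequality gives
\begin{align*}
E\left(|D_j|\one\{W_j\ge1\}\right)\le(ED_j^4)^{1/4}(EW_j)^{3/4}=O(p^{-5/4}).
\end{align*}
Thus the right side of (\ref{expand}) has mean $o(p^{-1})$.

Now let $E_j$ denote expectation given $\xi_1,\dots,\xi_{j-1}$, and put $g(x,x')=E\{h(x,\xi_1)h(x',\xi_1)\}$. Then
\begin{align*}
E_jD_j=0,\qquad E_jD_j^2=p^{-2}\sum_{i,l=1}^{j-1}g(\xi_i,\xi_l),\qquad E_jW_j=\sum_{i=1}^{j-1}E(I_{ij}\mid\xi_i).
\end{align*}
The variables $g(\xi_i,\xi_l)$, $i\le l$, are uncorrelated, because $g$ integrates to zero in either argument. The terms of the last sum are independent. Therefore
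\begin{align*}
\var(E_jD_j^2)&\le p^{-3}Eg(\xi_1,\xi_1)^2+2p^{-2}Eg(\xi_1,\xi_3)^2\\
&\le p^{-3}Eh_{12}^4+2p^{-2}E(h_{12}h_{23}h_{34}h_{41})=o(p^{-2}),\\
\var(E_jW_j)&\le pE\{E(I_{12}\mid\xi_1)^2\}=pE(I_{12}I_{13})=o(p^{-2}).
\end{align*}
Define the nonnegative constants
\begin{align*}
c_j=\tfrac12u^2ED_j^2+EW_j=(j-1)\left(\frac{u^2Eh_{12}^2}{2p^2}+EI_{12}\right)=O(p^{-1}).
\end{align*}
By (\ref{expand}), the two variance bounds and $e^{-c_j}=1-c_j+O(p^{-2})$, we have $E|E_jY_j-e^{-c_j}|=o(p^{-1})$.

Finally, let $f_0=1$ and $f_j=E(Y_1\cdots Y_j)$. Since $|Y_1\cdots Y_{j-1}|\le1$,
\begin{align*}
|f_j-e^{-c_j}f_{j-1}|=\left|E\{Y_1\cdots Y_{j-1}(E_jY_j-e^{-c_j})\}\right|=o(p^{-1}).
\end{align*}
Iterating over $j=1,\dots,p$ gives
\begin{align*}
E(e^{\im uV}\one_A)=f_p=e^{-(c_1+\dots+c_p)}+o(1)\to e^{-u^2/2-\lambda}.
\end{align*}
Taking $u=0$ shows that $P(A)\to e^{-\lambda}>0$. By L\'evy's continuity theorem, the law of $V$ given $A$ then converges to $N(0,1)$. \hfill$\Box$

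\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Both statistics are location and scale invariant, so we take $\bth=\boldsymbol 0$ and $\sigma=1$. Define
\begin{align*}
a_i=\frac1{\sqrt n}\sum_{k=1}^nz_{ki},\qquad
b_i=\frac1{\sqrt n}\sum_{k=1}^n(z_{ki}^2-1),\qquad
w_{ij}=\frac1{\sqrt n}\sum_{k=1}^nz_{ki}z_{kj}\quad(i\ne j),
\end{align*}
so that
\begin{align}\label{id}
\sqrt n(\hat\sigma_i^2-1)=b_i-\frac{a_i^2}{\sqrt n},\qquad
\sqrt n\,\hat\sigma_{ij}=w_{ij}-\frac{a_ia_j}{\sqrt n}.
\end{align}
By (C), $Ee^{\epsilon z^2}<\infty$ for some $\epsilon>0$. Hence (\ref{cramer}) applies to $a_i$, $b_i/\sqrt\kappa$, $w_{12}$ and $(w_{12}\pm w_{13})/\sqrt2$ at levels of order $\sqrt{\log p}=o(n^{1/6})$. Expanding an even power shows that $a_i$, $b_i$ and $w_{ij}$ are also bounded in $L^r$, uniformly in $n$, for each finite $r$.

\medskip\noindent\textit{Step 1: applying the lemma.}
Fix $y$, let $t=\sqrt{L+y}$ for large $p$, and take
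\begin{align*}
\xi_i=(z_{1i},\dots,z_{ni})^T,\qquad
h_{ij}=(n-1)\hat\sigma_{ij}^2-\hat\sigma_i^2\hat\sigma_j^2,\qquad
I_{ij}=\one\{|w_{ij}|>t\}.
\end{align*}

Since $\hat\sigma_{12}=n^{-1}\sum_k(z_{k1}-\bar z_1)z_{k2}$, we have $E(\hat\sigma_{12}^2\mid\xi_1)=\hat\sigma_1^2/n$. Together with $E\hat\sigma_2^2=(n-1)/n$, this gives $E(h_{12}\mid\xi_1)=0$. By (\ref{id}), $h_{12}-(w_{12}^2-1)\to0$ in every $L^r$. The vector $(w_{12},w_{23},w_{34},w_{41})$ is a normalized sum of i.i.d.\ centered vectors with covariance $\bI_4$, so it converges in law to $N(\boldsymbol 0,\bI_4)$. Hence $(h_{12},h_{23},h_{34},h_{41})$ converges in law to four independent copies of $\chi_1^2-1$. All joint moments converge by uniform integrability, and (i) follows.

For (ii), note that $t\sim\sqrt{2\log N}$ and $e^{-t^2/2}=N^{-1}\sqrt{\log N}\,e^{-y/2}$. So (\ref{cramer}) gives $\binom p2EI_{12}\to\pi^{-1/2}e^{-y/2}$. Applying (\ref{cramer}) at level $\sqrt2\,t$ gives
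\begin{align*}
E(I_{12}I_{13})\le P(|w_{12}+w_{13}|>2t)+P(|w_{12}-w_{13}|>2t)=O(e^{-t^2})=O(p^{-4}\log p).
\end{align*}
With $V=p^{-1}\sum_{i<j}h_{ij}$ and $M=\max_{i<j}w_{ij}^2$, Lemma \ref{lem1} now yields, for all $x$ and $y$,
\begin{align}\label{joint}
P(V\le x,\ M-L\le y)\to\Phi(x)G(y).
\end{align}
In particular, $V=O_p(1)$ and $M=(4+o_p(1))\log p$. By Slutsky's lemma, it remains to prove that $T_{NS}=V+o_p(1)$ and $T_{NM}=M-L+o_p(1)$.

\medskip\noindent\textit{Step 2: uniform bounds for single columns.}
By (\ref{cramer}) at level $\sqrt{2\log p}$ and a union bound, with probability tending to one,
\begin{align}\label{ab}
\max_ia_i^2\le2\log p,\qquad\max_ib_i^2\le2\kappa\log p.
\end{align}
The average $p^{-1}\sum_ib_i$ has mean zero and variance $\kappa/p\to0$. Hence (\ref{id}) gives
\begin{align}\label{unif}
\max_i|\hat\sigma_i^2-1|=O_p\left(\sqrt{n^{-1}\log p}\right),\qquad
\max_i\left|\sqrt n(\hat\sigma_i^2-s)-b_i\right|=o_p(1).
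\end{align}

\medskip\noindent\textit{Step 3: the sum-type statistic.}
Let $v=p^{-1}\sum_i(\hat\sigma_i^2-s)^2$. Then
\begin{align*}
Q_J=\frac n{2s^2}\Big(pv+2\sum_{i<j}\hat\sigma_{ij}^2\Big),\qquad
2\sum_{i<j}\hat\sigma_i^2\hat\sigma_j^2=p(p-1)s^2-pv.
\end{align*}
Substituting $(n-1)\hat\sigma_{ij}^2=h_{ij}+\hat\sigma_i^2\hat\sigma_j^2$, we obtain the exact identity
\begin{align}\label{john}
T_{NS}=\frac V{s^2}+\frac12\left\{\frac{(n-2)v}{s^2}-(\hat\beta+2)\right\}.
\end{align}
The following limits are in probability. Chebyshev's inequality gives $p^{-1}\sum_ib_i^2\to\kappa$, so (\ref{unif}) implies $s\to1$ and $nv\to\kappa=\beta+2$. By the law of large numbers, $(np)^{-1}\sum_{i,k}z_{ki}^4\to3+\beta$. By Minkowski's inequality, replacing $z_{ki}$ by $z_{ki}-\bar z_i$ changes the fourth root of this average by at most $\max_i|a_i|/\sqrt n=o_p(1)$. Since $\hat\sigma_i\to1$ uniformly, $\hat\beta\to\beta$. Thus (\ref{john}) gives $T_{NS}=V+o_p(1)$.

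\medskip\noindent\textit{Step 4: the max-type statistic.}
By (\ref{id}), (\ref{ab}), (\ref{unif}) and $M=O_p(\log p)$,
\begin{align}\label{off}
\max_{i<j}\frac{n\hat\sigma_{ij}^2}{\hat\sigma_i^2\hat\sigma_j^2}
=\left\{\sqrt M+O_p\left(\frac{\log p}{\sqrt n}\right)\right\}^2
=M+O_p\left(\frac{\log^{3/2}p}{\sqrt n}\right)=M+o_p(1).
\end{align}
For the diagonal terms a crude lower bound on $\hat\kappa_i$ suffices. Observe that $\hat\kappa_i$ is the mean square, over $k$, of
\begin{align*}
(z_{ki}-\bar z_i)^2-\hat\sigma_i^2=(z_{ki}^2-1)-n^{-1/2}\{2a_i(z_{ki}-\bar z_i)+b_i\}.
\end{align*}
The triangle inequality therefore gives
\begin{align*}
\hat\kappa_i^{1/2}\ge\Big\{\frac1n\sum_{k=1}^n(z_{ki}^2-1)^2\Big\}^{1/2}-\frac{2|a_i|\hat\sigma_i+|b_i|}{\sqrt n}.
\end{align*}
The last term is $o_p(1)$ uniformly in $i$. The expression in braces is an average of i.i.d.\ nonnegative variables with mean $\kappa$. By Chernoff's bound, it is below $0.9\kappa$ with probability at most $e^{-\delta n}$ for some fixed $\delta>0$, and $pe^{-\delta n}\to0$. So, with probability tending to one, $\min_i\hat\kappa_i\ge0.8\kappa$ and, by (\ref{ab}) and (\ref{unif}),
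\begin{align*}
\max_i\frac{n(\hat\sigma_i^2-s)^2}{\hat\kappa_i}\le\frac{(\sqrt{2\kappa\log p}+1)^2}{0.8\kappa}\le3\log p.
\end{align*}
The maximum in (\ref{off}) is $(4+o_p(1))\log p$, so it is the larger of the two with probability tending to one. Hence $T_{NM}=M-L+o_p(1)$.

By (\ref{joint}), the pair $(T_{NS},T_{NM})$ converges in law to the distribution with distribution function $\Phi(x)G(y)$. This proves Theorem \ref{th2}, and its second marginal gives Theorem \ref{th1}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bourguin and Peccati(2014)]{Bourguin2014}
Bourguin, S. and Peccati, G. (2014). Portmanteau inequalities on the Poisson space: mixed regimes and multidimensional clustering. \textit{Electron. J. Probab.} 19. arXiv:1209.3098.

\bibitem[Brown and Eagleson(1971)]{Brown1971}
Brown, B. M. and Eagleson, G. K. (1971). Martingale convergence to infinitely divisible laws with finite variances. \textit{Trans. Amer. Math. Soc.} 162, 449--453.

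\bibitem[Cai and Jiang(2011)]{Cai2011}
Cai, T. T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. \textit{Ann. Statist.} 39, 1496--1525.

\bibitem[Cai et al.(2014)]{Cai2014}
Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \textit{J. R. Stat. Soc. Ser. B} 76, 349--372.

\bibitem[Chernozhukov et al.(2022)]{CCKK2022}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \textit{Ann. Statist.} 50, 2562--2586.

\bibitem[Chow and Teugels(1979)]{Chow1979}
Chow, T. L. and Teugels, J. L. (1979). The sum and the maximum of i.i.d.\ random variables. In \textit{Proceedings of the Second Prague Symposium on Asymptotic Statistics}, 81--92. North-Holland.

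\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Feng et al.(2022)]{Feng2022}
Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. \textit{Ann. Statist.} 50. arXiv:2007.03911.

\bibitem[Feng et al.(2024)]{Feng2024}
Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \textit{Statist. Sinica} 34. arXiv:2205.01638.

\bibitem[Hall(1984)]{Hall1984}
Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \textit{J. Multivariate Anal.} 14, 1--16.

\bibitem[Heiny and Kleemann(2023)]{Heiny2023}
Heiny, J. and Kleemann, C. (2023). Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix. arXiv:2302.13914.

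\bibitem[Jammalamadaka and Janson(1986)]{Jammalamadaka1986}
Jammalamadaka, S. R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. \textit{Ann. Probab.} 14, 1347--1358.

\bibitem[Jiang(2004)]{Jiang2004}
Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \textit{Ann. Appl. Probab.} 14, 865--880.

\bibitem[John(1971)]{John1971}
John, S. (1971). Some optimal multivariate tests. \textit{Biometrika} 58, 123--127.

\bibitem[Ledoit and Wolf(2002)]{Ledoit2002}
Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \textit{Ann. Statist.} 30, 1081--1102.

\bibitem[Li and Xue(2015)]{LiXue2015}
Li, D. and Xue, L. (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.

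\bibitem[Li and Yao(2016)]{Li2016}
Li, Z. and Yao, J. (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. \textit{Electron. J. Stat.} 10, 2973--3010.

\bibitem[Shi(2026)]{Shi2026}
Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

\bibitem[Silverman and Brown(1978)]{Silverman1978}
Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. \textit{J. Appl. Probab.} 15, 815--825.

\bibitem[Wang and Yao(2013)]{Wang2013}
Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \textit{Electron. J. Stat.} 7, 2164--2192.

\bibitem[Zhao et al.(2024)]{Zhao2024}
Zhao, P., Yang, W., Feng, L. and Wang, Z. (2024). Adaptive sphericity tests for high dimensional data. arXiv:2410.24094.

\end{thebibliography}

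\end{document}
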